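# Uniqueness and hardness of the structured Karcher mean of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given positive definite matrices $A_1,\dots,A_k$ in a linear space $\mathcal L$ of symmetric matrices, a structured Karcher mean is a global minimizer, among the positive definite matrices of $\mathcal L$, of the sum of the squared Riemannian distances from the $A_i$. For every fixed $k\ge2$ we prove that this mean is unique for all data if and only if $\mathcal L$ is congruent to a Jordan algebra. For Toeplitz matrices with rational entries and unrestricted condition numbers, we prove that it is NP-hard to compute, even within any constant factor in the Loewner order and even for $k=2$.

*Keywords:* Matrix geometric mean; Karcher mean; Toeplitz matrix; Jordan algebra; NP-hardness

## 1. Introduction

The positive definite matrices that have to be averaged in applications often share a linear structure. In radar detection, for example, they are covariance matrices of stationary signals, and their average is expected to be Toeplitz as they are [2].

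Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices and $\mathbb P_n$ its positive definite cone, with the Riemannian distance $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. The Karcher mean of $A_1,\dots,A_k\in\mathbb P_n$ is the unique minimizer over $\mathbb P_n$ of

$$f(X)=\sum_{i=1}^k\delta^2(X,A_i), \tag{1}$$

and is the only critical point of $f$ [5, 15]. For $k=2$ it equals $A_1(A_1^{-1}A_2)^{1/2}$. For larger $k$, Bini and Iannazzo [7] compute it by a Richardson-like iteration. They close their paper by pointing out that this mean destroys the Toeplitz structure, and ask for an average that preserves it.

Several approaches have followed. One may change the metric on the Toeplitz cone [2], or construct a mean for a special class of Toeplitz matrices [16]. One may also show that the Karcher mean is Toeplitz up to a compact or asymptotically negligible correction [9, 11]. The most direct approach, and the work closest to ours, is that of Bini, Iannazzo, Jeuris and Vandebril [8], who minimize (1) over the structured matrices. They establish several properties of the minimizers and give iterations for approximating them. They also observe that the minimizer is unique on a geodesically convex set and need not be unique on other sets. We know of no earlier result that identifies the linear structures on which it is always unique, or that determines the complexity of finding it.

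We settle the first question and prove hardness for the second. The constrained minimizer is unique for all data only when the constraint is superfluous, that is, when the Karcher mean already preserves the structure. On every other linear structure, no continuous averaging rule can stay arbitrarily close to the minimum of (1). For Toeplitz matrices, two explicit $3\times3$ matrices already have two structured means.

Many copies of this example can be placed in a single pair of Toeplitz matrices and coupled so as to encode the maximum cut problem. Hence the Toeplitz mean of two Toeplitz matrices is NP-hard to approximate, although their unstructured mean has a closed form. The reduction uses ill-conditioned matrices whose entries have polynomially many bits.

Some of our ingredients are classical. Jordan algebras are known to describe the linear covariance models whose inverses also form a linear model [14]. Deducing convexity from uniqueness through a fixed point theorem is an idea from the theory of Chebyshev sets [10, Chapter 12]. Here, however, the data must lie in the set itself, so nearest points carry no information. The reduction uses the congruences between Toeplitz, Hankel and Loewner matrices [12, 13].

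Section 2 states the two theorems and works out the $3\times 3$ example. Sections 3 and 4 contain the proofs, and Section 5 lists some remaining questions.

We end this section with three facts about $\delta$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and inequalities between matrices refer to the Loewner order. First, $\delta$ is invariant under congruence. Second, if $\|A^{-1/2}(B-A)A^{-1/2}\|\le\varepsilon\le1/2$, then $B\in\mathbb P_n$ and $\delta(A,B)\le2\sqrt n\,\varepsilon$. Third [4, Section 6.1],

$$\delta(e^{L},e^{L'})\ge\|L-L'\|_F, \tag{2}$$

with equality if and only if $L$ and $L'$ commute. To see the equality case, write the geodesic as $e^{L(s)}$. In an eigenbasis of $L(s)$, with eigenvalues $l_i$, its speed is the Frobenius norm of the matrix $(\dot L_{ij}\sinh(x_{ij})/x_{ij})$, where $x_{ij}=(l_i-l_j)/2$. Equality therefore forces $L(s)$ to move along a segment and to commute with $\dot L(s)$.

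Suppose that the $A_i$ are diagonal and let $G=(A_1\cdots A_k)^{1/k}$. Applying (2) after the congruence by $G^{-1/2}$ gives

$$f(X)\ge f(G)+k\,\delta^2(X,G), \tag{3}$$

with equality if and only if $G^{-1/2}XG^{-1/2}$ commutes with every $G^{-1}A_i$.

## 2. The structured mean

A *structure* is a linear subspace $\mathcal L\subset\mathbb S_n$ such that $\mathcal L_+=\mathcal L\cap\mathbb P_n$ is nonempty. A *structured mean* of $A_1,\dots,A_k\in\mathcal L_+$ is a global minimizer of (1) over $\mathcal L_+$. One always exists, since the sublevel sets of $f$ are compact. By a *Jordan algebra* we mean a subspace of $\mathbb S_n$ that contains $I$ and is closed under squaring.

**Theorem 1.** *Let $\mathcal L\subset\mathbb S_n$ be a structure and fix $k\ge2$. The following conditions are equivalent.*

*(a) $X^{-1/2}\mathcal LX^{-1/2}$ is a Jordan algebra for some, or equivalently for every, $X\in\mathcal L_+$.*

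*(b) The Karcher mean of any $k$ matrices of $\mathcal L_+$ belongs to $\mathcal L$.*

*(c) Any $k$ matrices of $\mathcal L_+$ have exactly one structured mean.*

*(d) There is a continuous map $\mu:\mathcal L_+^k\to\mathcal L_+$ such that, for all data,*

$$f(\mu(A_1,\dots,A_k))\le\Big(1+\frac1{30k^2n^4}\Big)\min_{\mathcal L_+}f .$$

The proof is given in Section 3. Condition (a) is easy to test. It holds for symmetric circulant matrices. It fails for Toeplitz matrices of every order $n\ge3$, because the square of $\operatorname{tridiag}(1,0,1)$ is not Toeplitz. For a sparsity pattern with free diagonal, it holds exactly when the graph of the pattern is a disjoint union of cliques.

On any structure, uniqueness does hold for data with $\delta(A_i,A_j)\le1/2$ for all $i,j$. Indeed, a structured mean $X$ satisfies $f(X)\le f(A_1)<k/4$, so $\delta(X,A_i)<1$ for all $i$. Hence $X$ lies in the convex set defined by $0<X<eA_i$, $i=1,\dots,k$. On this set $f$ is strictly convex, because $\log^2x$ is strictly convex on $(0,e)$.

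The second theorem concerns computation. It also covers Hermitian Toeplitz matrices, for which $\delta$ and the structured mean are defined by the same formulae. Rational numbers are written in binary, and a complex number is called rational if its real and imaginary parts are.

**Theorem 2.** *Fix $k\ge2$ and $K>0$, and consider any one of the following structures: real symmetric Toeplitz, Hermitian Toeplitz, real Hankel. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. Given $n$ and $k$ rational positive definite $n\times n$ matrices with that structure, find a rational positive definite matrix $\widehat X$ such that*

$$\delta(\widehat X,X)\le K\sqrt n$$

*for at least one of their structured means $X$.*

The output $\widehat X$ need not be structured. Since $e^{-K}X\le\widehat X\le e^KX$ implies $\delta(\widehat X,X)\le K\sqrt n$, the theorem excludes approximation within any constant factor in the Loewner order. The proof is given in Section 4.

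### 2.1. An example with two means

Write $k=2p+q$ with $q\in\{0,1\}$, and let

$$\mathcal H=\{H\in\mathbb S_3:\ 2h_{11}=h_{22}+h_{33}\},\qquad D(y)=\operatorname{diag}(1,1+y,1-y)\in\mathcal H .$$

Given $d>0$, define $b,\xi,g$ and $a\in(0,1)$ by

$$b=\tanh d,\qquad \xi=e^{-2d\coth d},\qquad g=\frac{e^{-3d\coth d}}{\cosh d}=(1-a^2)^{p/k}. \tag{4}$$

As $d$ runs over $(0,\infty)$, $g$ decreases from $e^{-3}$ to $0$. In particular $a>0.99$.

**Lemma 3.** *The function*

$$F(H)=p\,\delta^2(H,D(a))+p\,\delta^2(H,D(-a))+q\,\delta^2(H,I)$$

*has exactly two global minimizers on $\mathcal H_+$, namely $H_\pm=\xi D(\pm b)$.*

*Proof.* The Karcher mean of the data is $G=\operatorname{diag}(1,g,g)$. By (3), $F(H)\ge F(G)+k\delta^2(H,G)$. Since $D(a)D(-a)^{-1}$ has distinct eigenvalues, equality holds exactly when $H$ is diagonal. It is thus enough to show that $H_\pm$ minimize $\delta(H,G)$ on $\mathcal H_+$ and that no other diagonal matrix does.

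The matrix $\widetilde H=G^{-1/2}HG^{-1/2}$ satisfies $(2+g)\widetilde h_{11}=g\operatorname{trace}\widetilde H$. Write its eigenvalues as $e^u,e^{w+z},e^{w-z}$, with $e^u$ the smallest. Then $e^u\le\widetilde h_{11}$ gives $e^u\le ge^w\cosh z$, that is,

$$w-u\ge c(z):=-\log g-\log\cosh z .$$

If $H$ is diagonal, we take instead the diagonal entries of $\widetilde H$ in their natural order, and the same relation holds with equality. In both cases

$$\delta^2(H,G)=u^2+2w^2+2z^2\ge\tfrac23\max\{c(z),0\}^2+2z^2 .$$

The right-hand side is even in $z$. For $z>0$, its derivative is $4z$ where $c(z)\le0$, and is

$$\tfrac43\tanh z\,\big(3z\coth z+\log\cosh z+\log g\big)$$

where $c(z)>0$. The bracket is increasing and vanishes at $z=d$, where $c(d)=3d\coth d>0$. Hence $u^2+2w^2+2z^2$ is smallest, under the constraint, exactly for $z=\pm d$, $u=-2c(d)/3$ and $w=c(d)/3$. The diagonal matrices with these parameters are $H_\pm$. $\square$

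In the orthonormal basis $e_2,(e_1+e_3)/\sqrt2,(e_1-e_3)/\sqrt2$, every symmetric $3\times3$ Toeplitz matrix lies in $\mathcal H$, and the one with first row $(1,0,y)$ becomes $D(y)$. Taking $k=2$, we find that for $0<1-a^2<e^{-6}$ the Toeplitz matrices with first rows $(1,0,a)$ and $(1,0,-a)$ have exactly two Toeplitz means. Their first rows are $\xi(1,0,\pm b)$. For $a=0.999$ one has $\xi\approx0.129$ and $b\approx0.262$.

## 3. Proof of Theorem 1

We first express the failure of (a) in terms of the singular matrices of $\mathcal L$. Let $\mathcal C$ be the cone of positive semidefinite matrices in $\mathcal L$.

**Lemma 4.** *Suppose that $I\in\mathcal L$ and that $\mathcal L$ is not a Jordan algebra. Then there are $S_1,S_2\in\mathcal C$ with $\operatorname{rank}S_1+\operatorname{rank}S_2>n$ such that no nonzero element of $\mathcal C$ has its range in $\operatorname{ran}S_1\cap\operatorname{ran}S_2$.*

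*Proof.* Assume that no such pair exists, and let $0\ne S\in\mathcal C$. Among the nonzero elements of $\mathcal C$ with range in $\operatorname{ran}S$, choose $A$ of least rank, scaled so that $\|A\|=1$. If $A$ were not an orthogonal projector, we would have $\operatorname{rank}A+\operatorname{rank}(I-A)>n$. Some nonzero element of $\mathcal C$ would then have its range in $\operatorname{ran}A\cap\operatorname{ran}(I-A)$. This is a proper subspace of $\operatorname{ran}A$, which contradicts the choice of $A$. So the range of every nonzero element of $\mathcal C$ contains the range of a nonzero orthogonal projector in $\mathcal L$.

Let $P\in\mathcal L$ be an orthogonal projector of largest rank with range in $\operatorname{ran}S$. If $\operatorname{rank}P<\operatorname{rank}S$, then $\operatorname{rank}S+\operatorname{rank}(I-P)>n$. There is then a nonzero orthogonal projector $P'\in\mathcal L$ with range in $\operatorname{ran}S\cap\ker P$, and $P+P'$ contradicts the choice of $P$. Hence $P$ is the projector onto $\operatorname{ran}S$.

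If $\lambda$ is the least positive eigenvalue of $S$, then $S-\lambda P\in\mathcal C$ has smaller rank. By induction, all the spectral projectors of $S$ lie in $\mathcal L$, and so does $S^2$. Every element of $\mathcal L$ has the form $S-cI$ with $S\in\mathcal C$, so $\mathcal L$ is a Jordan algebra, a contradiction. $\square$

Assume that (a) holds for some $X$. By congruence we may suppose that $\mathcal L$ is a Jordan algebra. It is then closed under matrix functions and under $(X,Y)\mapsto XY+YX$, and hence under $(X,Y)\mapsto XYX$. At a structured mean $X$, the matrix

$$V=\sum_{i=1}^kX^{1/2}\log(X^{-1/2}A_iX^{-1/2})X^{1/2},$$

which is the direction of the Richardson step of [7], therefore lies in $\mathcal L$. The derivative of $f$ at $X$ along $V$ is $-2\|X^{-1/2}VX^{-1/2}\|_F^2$, and it must vanish. Thus $V=0$ and $X$ is the Karcher mean, which proves (b).

Clearly (b) implies (c). If (c) holds, the structured mean is locally bounded and has a closed graph as a function of the data. It is therefore continuous, which gives (d).

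It remains to show that (d) implies (a) for every $X$. After a congruence, assume that $I\in\mathcal L$ and that $\mathcal L$ is not a Jordan algebra. Given any continuous $\mu$, we construct data that violate (d).

**Choice of the data.** Take $S_1,S_2$ from Lemma 4, scaled to have norm $1$. For a large $s$, put

$$Z_1=I+e^sS_1,\qquad Z_2=Z_3=\dots=Z_k=I+e^sS_2,\qquad R=4kn^2s .$$

Let $P_j$ be the orthogonal projector onto $\ker S_j$. The functional $\operatorname{trace}X(P_1+P_2)$ is positive on $\mathcal C\setminus\{0\}$, and it is at most $2n$ if $X\le Z_1$ and $X\le Z_2$. The matrices $X\in\mathcal C$ satisfying these two inequalities are therefore bounded independently of $s$. Since $\operatorname{rank}S_1+\operatorname{rank}S_2\ge n+1$, the positive definite ones satisfy

$$\log\det Z_1+\log\det Z_2-2\log\det X\ge(n+1)s-C, \tag{5}$$

with $C$ independent of $s$.

Consider the compact convex set $\mathcal K=\{X\in\mathcal C:\operatorname{trace}X=1\}$. For $X\in\mathcal K$ define

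$$\bar X=\frac{X}{\max_j\lambda_{\max}(Z_j^{-1}X)},\qquad Y_j=Z_j-(1-e^{-R})\bar X,\qquad A_j=\frac{Y_j}{(\det Y_j)^{1/n}} .$$

Since $\bar X\le Z_j$, the matrices $A_j$ lie in $\mathcal L_+$, and they depend continuously on $X$. The map that sends $X$ to $\mu(A_1,\dots,A_k)$, divided by its trace, has a fixed point by Brouwer's theorem. We use the data given by this fixed point. Then $\mu=\mu(A_1,\dots,A_k)$ is a multiple of $\bar X$, and in particular $\bar X$ is positive definite.

**Comparison with $Z_1$ and $Z_2$.** Let $\delta_0$ be the distance between two matrices after both have been scaled to determinant $1$. Then $\delta_0(X,Y)=\|\Pi\ell\|\le\delta(X,Y)$, where $\ell$ lists the logarithms of the eigenvalues of $Y^{-1}X$ and $\Pi$ subtracts from a vector its mean. Consequently

$$f(\mu)\ge\sum_j\delta_0^2(\bar X,Y_j),\qquad \min_{\mathcal L_+}f\le\nu:=\sum_j\nu_j,\qquad \nu_j=\tfrac12\big(\delta_0^2(Z_1,Y_j)+\delta_0^2(Z_2,Y_j)\big).$$

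Fix $j$. Let $u_i\in(0,1]$ be the eigenvalues of $Z_j^{-1}\bar X$, and set

$$r_i=-\log\big(1-(1-e^{-R})u_i\big)\in[0,R],\qquad T_j=\sum_ir_i .$$

We have $\delta_0^2(Z_j,Y_j)=\|\Pi r\|^2$. Since $\log u\,\log(1-u)\le1$ on $(0,1)$, we also have $r_i\log u_i\ge-1$, whence

$$\delta_0^2(\bar X,Y_j)=\|\Pi(r+\log u)\|^2\ge\|\Pi r\|^2-2n+\frac{2T_j}{n}\log\frac{\det Z_j}{\det\bar X}.$$

Let $Z'=Z_2$ if $j=1$, and $Z'=Z_1$ otherwise. Then $e^{-s-1}Z_j\le Z'\le e^{s+1}Z_j$. By the minimax principle, the eigenvalues of $Y_j^{-1}Z'$ are $e^{r_i+\theta_i}$, with $|\theta_i|\le s+1$ and $\sum_i\theta_i=\log(\det Z'/\det Z_j)$. Therefore

$$\delta_0^2(Z',Y_j)\le\|\Pi r\|^2+n(s+1)^2+2T_j(s+1)-\frac{2T_j}{n}\log\frac{\det Z'}{\det Z_j}.$$

Combining these relations with (5), we obtain for large $s$

$$\delta_0^2(\bar X,Y_j)-\nu_j\ge T_j\Big(\frac{(n+1)s-C}{n}-s-1\Big)-2n-\frac n2(s+1)^2\ge\frac{sT_j}{2n}-ns^2 .$$

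By the definition of $\bar X$, there is an index $j$ for which some $u_i$ equals $1$, and for this index $T_j\ge R$. Summing over $j$ gives

$$f(\mu)-\nu\ge\frac{Rs}{2n}-kns^2=kns^2 .$$

On the other hand, $\nu\le kn(R+s+1)^2\le25k^3n^5s^2$. Hence $f(\mu)>\big(1+1/(30k^2n^4)\big)\nu$, and (d) fails. This proves Theorem 1. $\square$

## 4. Proof of Theorem 2

We reduce from the maximum cut problem for simple graphs of maximum degree $3$ without isolated vertices. Let $N$ be the number of half-edges, that is, of incident vertex–edge pairs, and number them $1,\dots,N$. The problem is APX-hard [1]: there is an absolute constant $\varepsilon_0>0$ such that it is NP-hard to find a cut within $\varepsilon_0N$ edges of the maximum.

For $\sigma\in\{\pm1\}^N$, let $V(\sigma)$ be the number of pairs of half-edges at a common vertex that have different signs, plus the number of edges whose two halves have the same sign. If the signs agree at every vertex, $\sigma$ describes a cut and $V(\sigma)$ counts the uncut edges. At a vertex where they disagree, changing one minority sign makes them agree and does not increase $V$. Thus every $\sigma$ yields a cut with at most $V(\sigma)$ uncut edges, and $\min V$ is the number of uncut edges of a maximum cut. Changing one sign changes $V$ by at most $3$.

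Fix a positive integer $d$ such that

$$3(3K+1)^2\le2d^2\varepsilon_0, \tag{6}$$

and adopt the notation of Section 2.1. From now on constants may depend on $k$ and $d$, and $N$ is large. The symbol $\Gamma$ denotes a bound of the form $2^{N^{O(1)}}$. It may change from line to line, but it does not depend on the parameters

$$t=2^{-N^{c_0}},\qquad \tau=t^{-4}.$$

We choose the integer $c_0$ last, so large that $\Gamma t^{e}\log\tau\to0$ as $N\to\infty$, for every fixed $e>0$ and every $\Gamma$ that occurs. Finally, we number the vertices $1,2,\dots$ and put

$$\rho_0=\tau^4,\qquad \rho_j=N^{6u}\quad\text{if half-edge $j$ is at vertex $u$}.$$

We first build a problem with one minimizer for each $\sigma$. We then perturb it so that the best $\sigma$ minimize $V$, and finally realize it with Hankel and Toeplitz matrices.

### 4.1. A problem with $2^N$ minimizers

Let $v=(5,7,1)^T$, so that $vv^T\in\mathcal H$, and let $m=3N+1$. We partition matrices of order $m$ into blocks of sizes $1,3,\dots,3$, indexed by $0,1,\dots,N$. Let $\mathcal M$ be the space of the matrices

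$$X=\begin{bmatrix}x_{00}&z_1v^T&\cdots&z_Nv^T\\ z_1v&X_{11}&&\\ \vdots&&\ddots&\\ z_Nv&&&X_{NN}\end{bmatrix},\qquad X_{jj}\in\mathcal H,\quad z\in\mathbb R^N .$$

Define

$$A^\circ=\operatorname{diag}\big(\rho_0,\rho_1D(a),\dots,\rho_ND(a)\big),\qquad B^\circ=\operatorname{diag}\big(\rho_0^{-1},\rho_1^{-1}D(-a),\dots,\rho_N^{-1}D(-a)\big),$$

$$f^\circ(X)=p\,\delta^2(X,A^\circ)+p\,\delta^2(X,B^\circ)+q\,\delta^2(X,I).$$

Since $\det D(a)=\det D(-a)$, on block diagonal matrices we have

$$f^\circ(X)=\text{const}+k\log^2x_{00}+\sum_{j=1}^NF(X_{jj}). \tag{7}$$

In particular, $f^\circ$ takes the same value $f^\circ_*$ at all the matrices $X_\sigma=\operatorname{diag}(1,H_{\sigma_1},\dots,H_{\sigma_N})$.

**Lemma 5.** *There is a constant $\theta>0$ with the following property. If $X\in\mathcal M_+$, then $\varepsilon:=f^\circ(X)-f^\circ_*\ge0$. If moreover $\varepsilon\le1$, then $\|z\|^2\le\Gamma\varepsilon$, and $\delta(X,X_\sigma)\le\Gamma\varepsilon^\theta$ for some $\sigma$.*

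*Proof.* Let $\Delta$ be the block diagonal part of $X$. Let $U$ be the $m\times(N+1)$ block diagonal matrix whose blocks are $1$ and the unit vectors along $X_{jj}^{-1/2}v$. Then

$$\Delta^{-1/2}X\Delta^{-1/2}=I+U(C-I)U^T$$

for some $C\in\mathbb P_{N+1}$. Let $\Omega$ minimize $\delta(\Omega,C)$ among the positive diagonal matrices. The first order condition says that $\log(\Omega^{-1/2}C\Omega^{-1/2})$ has zero diagonal. Put

$$X'=\Delta^{1/2}\big(I+U(\Omega-I)U^T\big)\Delta^{1/2},\qquad W=\Delta^{-1/2}\big(I+U(\Omega^{-1/2}-I)U^T\big).$$

Both matrices are block diagonal. The block $X'_{jj}$ differs from $X_{jj}$ by a multiple of $vv^T$, so it lies in $\mathcal H_+$. Moreover $W^TX'W=I$, and

$$\log(W^TXW)=U\log(\Omega^{-1/2}C\Omega^{-1/2})U^T$$

is orthogonal to all block diagonal matrices. By (2), $\delta^2(X,Y)\ge\delta^2(X,X')+\delta^2(X',Y)$ for every block diagonal $Y\in\mathbb P_m$. Hence

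$$f^\circ(X)\ge k\,\delta^2(X,X')+f^\circ(X').$$

By (7) and Lemma 3, $\varepsilon\ge0$, and each of the nonnegative numbers $\delta^2(X,X')$, $\log^2x'_{00}$ and $F(X'_{jj})-F(H_+)$ is at most $\varepsilon$. Suppose that $\varepsilon\le1$. The function $F$ is real analytic, so the Łojasiewicz inequality [6, Theorem 6.4] applies on the compact set $\{H\in\mathcal H_+:F(H)\le F(H_+)+1\}$. It gives

$$\min_\pm\delta(H,H_\pm)=O\big((F(H)-F(H_+))^\theta\big)$$

for some $\theta\in(0,1/2]$. The bound on $\delta(X,X_\sigma)$ follows. The bound on $z$ follows from $\|X-X'\|=O(\sqrt\varepsilon)$. $\square$

### 4.2. Coupling the blocks

Define two rational functions $\chi,\psi$ and a function $\kappa$ by

$$\chi(s)\pm\psi(s)=v^T\big(D(a)+sH_\pm\big)^{-1}v,\qquad \kappa(r)=\int_0^\infty\psi(s)\,\psi(s/r)\,\frac{ds}s .$$

The poles of $\chi$ and $\psi$ are real and negative. Direct expansion gives $\psi(s)=\alpha s+O(s^2)$ at $0$ and $\psi(s)=-\beta/s+O(s^{-2})$ at $\infty$, where

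$$\alpha=\xi b\Big(\frac1{(1-a)^2}-\frac{49}{(1+a)^2}\Big)>0,\qquad \beta=\frac{48b}{\xi(1-b^2)}>0 .$$

Clearly $\kappa(1)>0$ and $\kappa(1/r)=\kappa(r)$. Splitting the integral at $s=1$ and $s=r$ shows that $\kappa(r)=(-\alpha\beta\log r+O(1))/r$ as $r\to\infty$. Hence

$$-r^{-1/2}\le\kappa(r)\le-r^{-1}\qquad\text{for } r\ge N^6 . \tag{8}$$

This change of sign is the reason for the choice of $v$. Coupled blocks with equal scales $\rho_j$ will favor equal signs, while those with very different scales will favor opposite signs.

Number the edges $e=1,\dots,N/2$ and put $\zeta=N^{-4N}$. If $j<l$ are the halves of edge $e$, set

$$w_e=\Big(\frac{\kappa(1)}{|\kappa(\rho_l/\rho_j)|}\Big)^{1/2},\qquad x_j=\gamma_j=e,\qquad x_l=e+\zeta,\qquad \gamma_l=e+\zeta w_e .$$

By (8), $w_e=O(N^{3N})$. The divided differences

$$\omega_{jl}=\frac{\gamma_j-\gamma_l}{x_j-x_l}$$

therefore equal $w_e$ if $j,l$ are the halves of edge $e$, and equal $1+O(N^{-N})$ for all other pairs.

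Let $E$ have the blocks $E_{jl}=(\rho_j\rho_l)^{1/2}\omega_{jl}\,vv^T$ for distinct $j,l\ge1$, and zero blocks elsewhere. Let $E'$ be block diagonal, with $E'_{00}=0$ and $E'_{jj}=\rho_jh_j\operatorname{diag}(0,1,-1)\in\mathcal H$, where

$$h_j=-\frac{1-a^2}{2d}\sum_{l\ge1,\ l\ne j}\omega_{jl}^2\int_0^\infty\psi(s/\rho_j)\,\chi(s/\rho_l)\,\frac{ds}s .$$

Both $E$ and $E'$ have norm at most $\Gamma$. We perturb $A^\circ$ to $A^t=A^\circ+tE+t^2E'$.

**Lemma 6.** *For $X$ in a neighborhood of $X_\sigma$ of constant radius,*

$$\delta^2(X,A^t)-\delta^2(X,A^\circ)=t\varphi_1(X)+t^2\varphi_2(X)+O(\Gamma t^3).$$

*The function $\varphi_2$ is $\Gamma$-Lipschitz there, and $|\varphi_1(X)|\le\Gamma\|z\|^2$ if $X\in\mathcal M$. Moreover, for a number $c_1$ independent of $\sigma$,*

$$\varphi_2(X_\sigma)=c_1+4\kappa(1)V(\sigma)+O(1/N).$$

*Proof.* Put $R_s=(A^\circ+sX)^{-1}$. Differentiate $\delta^2(X,A^\circ+\lambda U)$ with respect to $\lambda$, use the identity

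$$\frac{\log x}{x}=\int_0^\infty\Big(\frac1{x+s}-\frac1{x(1+s)}\Big)\frac{ds}s,$$

and integrate over $\lambda\in[0,1]$. For small symmetric $U$ this gives

$$\delta^2(X,A^\circ+U)-\delta^2(X,A^\circ)=2\int_0^\infty\Big(\log\det(I+R_sU)-\frac{\log\det(I+R_0U)}{1+s}\Big)\frac{ds}s . \tag{9}$$

We have $A^\circ\ge(1-a)I$. For complex $X$ within a small constant distance of $X_\sigma$, it follows that $\|R_s\|=O(1/(1+s))$ and $\|R_s-R_0\|=O(s)$. Thus the right-hand side of (9) is holomorphic, and is $O(m)$, in a complex neighborhood of $(X_\sigma,0)$ of constant radius. These estimates are uniform in $\rho_0\ge1$, which we hold fixed when expanding in $t$. Cauchy's estimates, with $U=tE+t^2E'$, now give the expansion. They also bound the first two derivatives of $\varphi_1$ and $\varphi_2$ by $\Gamma$.

If $X$ is block diagonal, then $\operatorname{trace}(R_sE)=0$ and so $\varphi_1(X)=0$. The congruence by $\operatorname{diag}(-1,I)$ fixes $A^\circ$ and $E$, and changes $z$ into $-z$. Hence $\varphi_1$ is even in $z$, and $|\varphi_1(X)|\le\Gamma\|z\|^2$.

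Now let $X=X_\sigma$. Since $\log(1\pm b)=\pm d-\log\cosh d$, the contribution of $E'$ to $\varphi_2$ is

$$\sum_jh_j\,\frac{\partial}{\partial y}\,\delta^2\big(H_{\sigma_j},\rho_jD(y)\big)\Big|_{y=a}=\text{const}-\frac{4d}{1-a^2}\sum_jh_j\sigma_j .$$

By (9), the contribution of $E$ is

$$-\int_0^\infty\Big(\operatorname{trace}(R_sER_sE)-\frac{\operatorname{trace}(R_0ER_0E)}{1+s}\Big)\frac{ds}s .$$

Here $R_0$ does not depend on $\sigma$, and

$$\operatorname{trace}(R_sER_sE)=\sum_{j\ne l}\omega_{jl}^2\big(\chi(s/\rho_j)+\sigma_j\psi(s/\rho_j)\big)\big(\chi(s/\rho_l)+\sigma_l\psi(s/\rho_l)\big).$$

The terms linear in $\sigma$ cancel by the choice of the $h_j$, and we are left with

$$\varphi_2(X_\sigma)=\text{const}-2\sum_{j<l}\omega_{jl}^2\,\kappa(\rho_l/\rho_j)\,\sigma_j\sigma_l .$$

The coefficient $\omega_{jl}^2\kappa(\rho_l/\rho_j)$ is $\kappa(1)+O(N^{-N})$ for two half-edges at the same vertex. It is $-\kappa(1)$ for the two halves of an edge. By (8), it is $O(N^{-3})$ for every other pair. The last assertion follows. $\square$

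### 4.3. Realization by Hankel matrices

The matrix $A^t$ does not lie in $\mathcal M$. We now find a congruent copy of the Hankel matrices whose elements of moderate size are close to $\mathcal M$, and which nevertheless contains a matrix close to $A^t$ in the distance $\delta$. The large entry $\rho_0$ makes this possible.

For $X\in\mathcal M$, let $|X|$ be the largest modulus of an entry other than $x_{00}$.

**Lemma 7.** *A rational congruence, computable in time polynomial in $N$, takes the real Hankel matrices of order $m$ onto a space $\mathcal L$ with the following property. There is a rational linear bijection $\Phi:\mathcal M\to\mathcal L$, also computable in polynomial time, of the form*

$$\Phi(X)=X+Q(X)+Q'(X).$$

*The only nonzero blocks of $Q(X)$ are*

$$Q(X)_{jl}=\frac{(\rho_j\rho_l)^{1/2}}{\tau}\cdot\frac{\rho_j^{-1/2}z_j-\rho_l^{-1/2}z_l}{x_j-x_l}\;vv^T,\qquad j,l\ge1,\ j\ne l,$$

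*while $Q'(X)_{00}=0$ and $\|Q'(X)\|\le\Gamma\tau^{-3}|X|$. In particular, $\|\Phi(X)-X\|\le\Gamma\|X\|/\tau$.*

*Proof.* A Hankel matrix of order $m$ is the Gram matrix $[\Lambda(x^{i+j})]$ of an arbitrary linear functional $\Lambda$ on the polynomials of degree at most $6N$. Divide the basis polynomials by $\prod_j(x-x_j)^3$, and their products by its square. Then $\Lambda$ becomes an arbitrary functional on the span of $1$ and the functions $(x-x_j)^{-c}$, $1\le c\le6$. We form its Gram matrix in the basis

$$e_0=\tau,\qquad e_{jc}=\rho_j^{1/2}\eta^{c-1}(x-x_j)^{-c},\qquad c=1,2,3,\qquad\eta=\tau^{-4}.$$

With $\lambda_{jc}=\Lambda((x-x_j)^{-c})$, we use as coordinates

$$y_0=\tau^2\Lambda(1),\qquad z_j=\tau\rho_j^{1/2}\lambda_{j1},\qquad y_{jc}=\rho_j\eta^{c-2}\lambda_{jc}\quad(2\le c\le6).$$

Then

$$\Lambda(e_0^2)=y_0,\qquad \Lambda(e_0e_{j1})=z_j,\qquad \Lambda(e_{jc}e_{jc'})=y_{j,c+c'}, \tag{10}$$

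and, for $j\ne l$,

$$\Lambda(e_{j1}e_{l1})=(\rho_j\rho_l)^{1/2}\,\frac{\lambda_{j1}-\lambda_{l1}}{x_j-x_l}. \tag{11}$$

The remaining entries are small. For $c=2,3$ we have $\Lambda(e_0e_{jc})=\tau\eta\rho_j^{-1/2}y_{jc}$. For $j\ne l$ and $c+c'>2$, partial fractions express $\Lambda(e_{jc}e_{lc'})$ as $\eta^{c+c'-2}$ times a combination of the $\lambda_{ji}$ with $i\le c$ and the $\lambda_{li}$ with $i\le c'$. The coefficients are at most $\Gamma$. In our coordinates, every term of this expression contains a positive power of $\eta$.

Finally, in each block $j\ge1$ apply the congruence $H\mapsto S^THS$, where

$$S=\begin{bmatrix}5&7&1\\4&6&-2\\1&1&-1\end{bmatrix},\qquad\det S=-8 .$$

Because $2(5+4u+u^2)^2=(7+6u+u^2)^2+(1-2u-u^2)^2$, this maps the $3\times3$ Hankel matrices into $\mathcal H$, and onto it by a count of dimensions. Also $S^T(1,0,0)^T=v$. Thus (10) gives an arbitrary $X\in\mathcal M$, (11) gives $Q(X)$, and the remaining entries give $Q'(X)$. $\square$

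Let $\widetilde A\in\mathcal M$ have block diagonal part $A^\circ+t^2E'$ and $z_j=t\tau\rho_j^{1/2}\gamma_j$, so that $Q(\widetilde A)=tE$. Set

$$A=\Phi(\widetilde A),\qquad B=\Phi(B^\circ),\qquad C=\Phi(I).$$

The differences $A-A^t$ and $B-B^\circ$ vanish in position $(0,0)$. The first is $O(\Gamma\tau)$ in row and column $0$, and $O(\Gamma\tau^{-2})$ elsewhere. The second is $O(\Gamma\tau^{-3})$ everywhere. The congruence by $(A^t)^{-1/2}$ scales row and column $0$ by $\tau^{-2}$, and the congruence by $(B^\circ)^{-1/2}$ scales them by $\tau^2$. Hence $A,B,C\in\mathcal L_+$, and

$$\delta(A,A^t),\quad\delta(B,B^\circ),\quad\delta(C,I)\ \le\ \Gamma/\tau. \tag{12}$$

The coordinates $y_0$ of these matrices are rational. We round the other coordinates to rationals with error at most $\tau^{-3}$, which preserves (12). This takes polynomial time, as follows. The constants (4) are values of elementary functions. After the substitution $s=e^u$, the integrands defining $\kappa(\rho_l/\rho_j)$ and $h_j$ are bounded and holomorphic for $|\operatorname{Im}u|\le\pi/2$. They decay exponentially outside a range of $\operatorname{Re}u$ of length $O(N\log N)$. The trapezoidal rule therefore yields polynomially many digits in polynomial time [17].

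Our $k$ data are $p$ copies of $A$, $p$ copies of $B$ and $q$ copies of $C$. Let $f$ be the corresponding function (1).

**Lemma 8.** *If $X\in\mathcal L_+$ and $f(X)\le\min_{\mathcal L_+}f+t^3$, then $\delta(X,X_\sigma)\le1$ for some $\sigma$ that minimizes $V$.*

*Proof.* Let $f^t$ be obtained from $f^\circ$ by replacing $A^\circ$ with $A^t$. The square roots of $f$, $f^t$ and $f^\circ$ are $\sqrt k$-Lipschitz with respect to $\delta$. By the triangle inequality and (12),

$$\big|\sqrt f-\sqrt{f^t}\,\big|\le\Gamma/\tau,\qquad\big|\sqrt{f^t}-\sqrt{f^\circ}\,\big|\le\Gamma t$$

on all of $\mathbb P_m$. We also have $\sqrt{f^\circ_*}\le\Gamma\log\tau$ and $\delta(\Phi(X_{\sigma'}),X_{\sigma'})\le\Gamma/\tau$ for every $\sigma'$. Since $\Gamma(\log\tau)/\tau=o(t^3)$, comparing $X$ with $\Phi(X_{\sigma'})$ gives

$$f^t(X)\le\min_{\sigma'}f^t(X_{\sigma'})+2t^3,\qquad f^\circ(X)\le f^\circ_*+\Gamma t\log\tau . \tag{13}$$

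Let $G^\circ=\operatorname{diag}(1,G,\dots,G)$, where $G=\operatorname{diag}(1,g,g)$. Inequality (3) applies to $f^\circ$ and $G^\circ$, and it is an equality at $X_{\sigma'}$. Thus $\delta^2(X,G^\circ)\le\delta^2(X_{\sigma'},G^\circ)+1=O(N)$, and so $\|X\|,\|X^{-1}\|\le\Gamma$.

By Lemma 7, the matrix $\widetilde X=\Phi^{-1}(X)$ then lies in $\mathcal M_+$, and $\delta(X,\widetilde X)\le\Gamma/\tau$. Consequently (13) also holds for $\widetilde X$, with $3t^3$ in place of $2t^3$.

Put $\varepsilon=f^\circ(\widetilde X)-f^\circ_*$, so that $0\le\varepsilon\le\Gamma t\log\tau$. Lemma 5 provides $\sigma$ with $\delta(\widetilde X,X_\sigma)\le\Gamma\varepsilon^\theta=o(1)$, and Lemmas 5 and 6 give

$$f^t(\widetilde X)\ge f^\circ_*+(1-\Gamma t)\varepsilon+pt^2\big(\varphi_2(X_\sigma)-\Gamma\varepsilon^\theta-\Gamma t\big)\ge f^\circ_*+pt^2\big(\varphi_2(X_\sigma)-o(1)\big).$$

For every $\sigma'$, Lemma 6 also gives $f^t(X_{\sigma'})=f^\circ_*+pt^2(\varphi_2(X_{\sigma'})+o(1))$. It follows that $V(\sigma)\le V(\sigma')+o(1)$. Since $V$ is integer valued, $\sigma$ minimizes $V$. $\square$

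### 4.4. Recovering the cut

**Hankel matrices.** Undo the congruence of Lemma 7, give the resulting rational Hankel data to an algorithm as in Theorem 2, and apply the congruence to its output. By Lemma 8, and since $2m\le9N$, we obtain a matrix $\widehat X$ such that

$$\delta(\widehat X,X_\sigma)\le K\sqrt{2m}+1\le(3K+1)\sqrt N \tag{14}$$

for some $\sigma$ that minimizes $V$. The factor $2$ is needed only in the last case below.

Let $\pi_1,\dots,\pi_m$ be the pivots of Gaussian elimination on $\widehat X$. The Cholesky factor of $X_\sigma^{-1/2}\widehat XX_\sigma^{-1/2}$ has the eigenvalues $(\pi_i/(X_\sigma)_{ii})^{1/2}$. By Weyl's theorem [3, Theorem II.3.6], their logarithms are majorized by those of its singular values. Hence

$$\sum_{i=1}^m\log^2\frac{\pi_i}{(X_\sigma)_{ii}}\le\delta^2(\widehat X,X_\sigma).$$

Set $\widehat\sigma_j=1$ if the second pivot of block $j$ is at least the third, and $\widehat\sigma_j=-1$ otherwise. The corresponding diagonal entries of $X_\sigma$ have ratio $e^{2d\sigma_j}$. Each $j$ with $\widehat\sigma_j\ne\sigma_j$ therefore contributes at least $2d^2$ to the sum. By (14) and (6),

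$$V(\widehat\sigma)\le\min V+\frac{3(3K+1)^2}{2d^2}N\le\min V+\varepsilon_0N .$$

We have thus found, in polynomial time, a cut within $\varepsilon_0N$ edges of the maximum.

**Hermitian Toeplitz matrices.** Identify vectors with polynomials in $z=e^{\mathrm i\vartheta}$ of degree less than $m$. A Hermitian Toeplitz matrix represents a form $(P,P')\mapsto\Lambda(\overline PP')$, where $\Lambda$ is real on real trigonometric polynomials. In the basis $P_r=(1+z)^{m-1-r}(\mathrm i(1-z))^r$, $0\le r<m$, we have

$$\overline{P_r}P_s=\big(2\cos\tfrac\vartheta2\big)^{2m-2-r-s}\big(2\sin\tfrac\vartheta2\big)^{r+s},$$

so the form has a real Hankel matrix. Both spaces have real dimension $2m-1$, so they are congruent by a rational matrix. The preceding argument applies unchanged, since Weyl's theorem holds for complex matrices.

**Real symmetric Toeplitz matrices.** Let $n=2m$ and $x=\cos\vartheta$. Such a matrix represents the quadratic form $\Lambda(|P|^2)$ on the real polynomials $P(z)$ of degree less than $n$. Here $\Lambda$ is an arbitrary functional on the polynomials in $x$ of degree less than $2m$.

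For a rational $\epsilon>0$, use the basis $(1\pm z)z^{m-1}(x/\epsilon)^r$, $0\le r<m$. The two signs give symmetric and skew-symmetric vectors, which are orthogonal for the form. Since $|1\pm z|^2=2(1\pm x)$, the matrix becomes

$$[\,y_{r+s}+\epsilon y_{r+s+1}\,]\ \oplus\ [\,y_{r+s}-\epsilon y_{r+s+1}\,],$$

where $y_0,\dots,y_{2m-1}$ are arbitrary. Every element of this space is a direct sum of two Hankel matrices. For each Hankel matrix $H$, the choice $y_{2m-1}=0$ gives an element within $m\epsilon\|H\|$ of $H\oplus H$.

Let $A_1,\dots,A_k$ be our Hankel data in the monomial basis, let $f$ be their function (1), and let $X_*$ be one of their Hankel means. By the construction and Lemma 8, these matrices and their inverses have norms at most $2^{N^{O(1)}}$. We can therefore choose $\epsilon$, with polynomially many bits, so that the elements just described are within distance $t^4$ of $A_i\oplus A_i$ and of $X_*\oplus X_*$.

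Take the former as data. As in the first step of Lemma 8, every structured mean $H\oplus H'$ of these data satisfies

$$f(H)+f(H')\le2f(X_*)+t^3 .$$

Since $f(H')\ge f(X_*)$, Lemma 8 applies to $H$ after the congruence of Lemma 7. If a matrix is within distance $K\sqrt{2m}$ of $H\oplus H'$, then by eigenvalue interlacing its leading block is within the same distance of $H$. This gives (14) again, and the cut is recovered as before. The proof of Theorem 2 is complete. $\square$

## 5. Conclusions

Restricting the Karcher problem to a linear structure gives a uniquely defined mean for all data precisely when the structure is congruent to a Jordan algebra. In that case the result is the ordinary Karcher mean. For Toeplitz matrices, uniqueness fails from order $3$, and locating a global minimizer is NP-hard already for two matrices. Unless $\mathrm P=\mathrm{NP}$, no choice of starting point, step length or preconditioner can make the iterations of [8] approximate a structured mean in polynomial time on all inputs.

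Several questions remain. Our hard instances have exponentially large condition numbers, and we do not know the complexity of the problem for well-conditioned Toeplitz pairs. The values of $f$ at the competing points are also exponentially close. Theorem 2 therefore does not exclude a polynomial-time algorithm that finds a Toeplitz matrix whose value is within a factor $1+\varepsilon$ of the minimum. By Theorem 1, for $n\ge3$ and small $\varepsilon$ no such choice can depend continuously on the data. It would be useful to know the best factor that a continuous Toeplitz-preserving rule can achieve.
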